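# Swaps with Drift Detection for the Switching Assortment Problem

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the assortment bandit problem, a player displays $m$ out of $K$ items in each of $T$ rounds, and a user chooses among them according to a multinomial logit model. Under adversarial preferences the regret is known to be exponential in $m$. We let an oblivious adversary change the preferences at every round, and count only the number $N$ of periods during which one assortment stays optimal. We give a polynomial-time algorithm that observes only its reward and does not know $N$. If the item weights are at most a known $B<1$, where choosing nothing has weight 1, its regret is $\tilde O(m^{5/2}\sqrt{KNT}/(1-B))$, even when the revenues also drift. For fixed $m$ and $B$, this is optimal up to logarithmic factors. The value 1 is a threshold: for every $B>1$, with exactly $m$ items displayed and binary rewards, learning can take a time exponential in $m$ even if $N=1$. If the revenues keep a known order and at most $m$ items are displayed, no bound on the weights is needed. The regret is then $\tilde O(m^{5/2}K^{3/2}\sqrt{NT})$, where $N$ refers to inclusion-minimal optimal assortments.**

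## I. Introduction

A changing bandit problem can be measured by its number $M$ of stationary periods, or by the number $N\le M$ of periods during which one arm stays the best. Allesiardo and Féraud [1] argued from ad-serving that $N$ is the relevant quantity, because click rates move all the time while the best ad rarely changes. Their algorithm, EXP3.R, runs an adversarial learner, which tolerates harmless drift, and resets it when a test finds that the best arm has changed.

An ad server, however, usually fills a page with $m$ ads that compete for the same click. The standard model of this competition is the multinomial logit (MNL), and for this model the recipe of [1] breaks down. Even with $m$ fixed, every adversarial learner can suffer regret of order $\sqrt{K^mT}$ against the best fixed assortment [12], as if the assortments were unrelated arms.

This leaves a basic question. When preferences drift arbitrarily but the best assortment rarely changes, is the problem polynomial, like the stationary one, or exponential, like the adversarial one?

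**Summary of the Contributions.** We show that both cases occur, and we locate the boundary.

- With weights at most $B<1$, our algorithm SWAP.R has regret $\tilde O(m^{5/2}\sqrt{KNT}/(1-B))$ under arbitrary oblivious drift of weights and revenues (Corollary 1). It needs neither a gap assumption nor the value of $N$.
- For every $B>1$, with exactly $m$ items displayed and binary rewards, no regret bound is both polynomial in $K,m$ and of order $T^a$ with $a<1$, even for $N=1$ (Theorem 2).
- In the classical assortment model, where revenues have a known order and at most $m$ items are displayed, the regret is polynomial for all weights (Corollary 2).

The main obstacle is that replacing a wrong item by a right one can lower the revenue. We prove that, below the threshold, the *sum* of the gains of all such swaps is at least a fixed fraction of the regret. This sum is linear in the reward function, so it can be estimated even if no two users have the same preferences.

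## II. Previous Works

For $K$ unrelated arms, EXP3.S [2] and sliding-window UCB [3] are tuned with the number of changes. The rate $\tilde O(\sqrt{KMT})$ was obtained without this knowledge in [4], and extended to structured problems in [5]. The rate $\tilde O(\sqrt{KNT})$ was obtained in [6], [7], and for oblivious adversarial rewards in [8]. Applied to assortments, the bounds in terms of $N$ have $\binom Km$ in place of $K$.

The stationary MNL bandit has regret $\tilde O(\sqrt{KT})$ when the weights are at most 1 and the chosen item is observed [9], [10]. The closest work to ours is that of Foussoul, Goyal and Gupta [11], who obtain $\tilde O(\sqrt{KMT})$ and a bound in terms of the total variation of the weights. Both are linear in $T$ when the weights move substantially at every round. Han, Wang and Chen [12] prove the $\sqrt{K^mT}$ lower bound quoted above, for binary rewards and large $T$, with a constant depending on $m$. It applies to every non-polynomial link function, so scaling the weights down does not avoid it. To our knowledge, no earlier bound depends only on the changes of the best assortment and is polynomial in $m$.

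We borrow several ideas. The linear description (5) of an optimal assortment is from [9], and local search for a single known MNL model is studied in [13]. Our exchange condition resembles the smoothness condition for games [14]. Playing a stationary distribution of learned modifications comes from swap regret [15], and its approximation by averaged iterates from [16]. We use EXP4 [2] with implicit exploration [17], and elimination under randomized sampling [18]. Randomly scheduled tests on several time scales appear in [4], [5], [7], [8].

## III. Optimal Policy and Cumulative Regret

**Setting.** There are $K\ge2$ items and $T\ge 2$ rounds. A *slate* is a set of exactly $m$ items. Before the game, an adversary fixes a weight $v_{t,i}\ge0$ and a revenue $r_{t,i}\in[0,1]$ for each round $t$ and item $i$. The mean reward of a slate is

$$R_t(S)=\frac{\sum_{i\in S}v_{t,i}\,r_{t,i}}{1+\sum_{i\in S}v_{t,i}}.\tag{1}$$

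The player displays a slate $S_t$ and observes only a reward $Y_t\in[0,1]$. Given the past, the law of $Y_t$ depends only on $t$ and $S_t$, and its mean is $R_t(S_t)$. The revenue of the chosen item is one example, and a binary conversion is another.

To allow assortments of *at most* $m$ items, we add $m$ *blank* items of weight zero, which at most doubles $K$.

**The optimal policy.** Let $\lambda_t=\max_S R_t(S)$. The regret is

$$\mathrm{Reg}=\mathbf E\sum_{t=1}^T\big(\lambda_t-R_t(S_t)\big).\tag{2}$$

The horizon is divided into $N$ intervals, called *segments*, of lengths $T_1,\dots,T_N$. Each segment has a slate $S^*$ that is optimal in each of its rounds. The player knows neither the segments nor their number. For example, with equal revenues, any drift that keeps the same $m$ items heaviest has $N=1$, although it may have $M=T$.

## IV. Algorithm

We describe the algorithm for arbitrary mean rewards $R_t(S)\in[0,1]$ that satisfy an exchange condition, and then verify the condition for (1).

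A *frame* is a pair of item sets $A\subseteq E$ with $|A|\le m\le|E|$. Its slates are those with $A\subseteq S\subseteq E$. We write $S-j+i$ for the slate obtained by replacing $j$ with $i$.

*Assumption 1:* The player knows $\kappa\in(0,1]$ and a list of $F$ frames. For each segment, some frame in the list contains $S^*$, and every slate $S$ of that frame satisfies, in every round of the segment,

$$\sum_{i\in S^*\setminus S}\ \sum_{j\in S\setminus S^*}\big(R_t(S-j+i)-R_t(S)\big)\ \ge\ \kappa\big(\lambda_t-R_t(S)\big).\tag{3}$$

Throughout, we use the constants

$$\Lambda=\lceil20\ln(FKT)\rceil,\quad L=\lfloor\log_2T\rfloor+1,\quad C_0=\frac{32m^5K\Lambda}{\kappa^2},\quad C=56FC_0 .$$

**The swap learner** (Algorithm 1) learns a Markov chain on the slates of one frame and plays an almost stationary sample of it. The learner's own swaps then gain almost nothing on average. If no fixed swapping rule gains much more, the left side of (3) is small, and so is the regret.

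---

**Algorithm 1** SWAP$(A,E,\epsilon)$

Set $\eta=\kappa\epsilon/(4m^2K)$ and $z_{il}=1$ for all $i,l\in E$. Fix an initial slate of the frame.

A *step* from a slate $S$ first draws $j$ uniformly in $S$. Action $0$ leads to $S^{(0)}=S$. If $j\notin A$, each $i\in E\setminus S$ is also an action, leading to $S^{(i)}=S-j+i$. The step draws an action with probabilities

$$p(i)=\frac{\Pi_i}{\sum_{l\in E}\Pi_l}\cdot\frac{z_{ij}}{1/K+z_{ij}},\qquad p(0)=1-\sum_{i\ne0}p(i),\qquad \Pi_i=\prod_{l\in E}\Big(\frac1K+z_{il}\Big).$$

At each round:

1. Draw $\ell$ uniformly in $\{0,\dots,T-1\}$. Take $\ell$ steps from the initial slate, without playing, and call the result $S$.
2. Take one more step, with item $j$ and action $a_t$. Play $S_t=S^{(a_t)}$ and observe $Y_t$.
3. Set $\hat c_t(a)=(1-Y_t)\mathbf 1\{a=a_t\}/(p(a)+\eta)$. For each action $i\neq0$, multiply $z_{ij}$ by $\exp(\eta\hat c_t(0)-\eta\hat c_t(i))$.

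---

**The choice of a frame** (Algorithm 2) is made by elimination. All active frames are sampled with equal probability, so drift affects them equally.

---

**Algorithm 2** SELECT$(\epsilon)$

Set $\epsilon'=\epsilon/7$. Start one active copy of SWAP$(A,E,\epsilon')$ for each frame. At the $t$-th round:

1. Give the round to a copy drawn uniformly among the $F_t$ active ones.
2. Set $u_t=\sum_{s\le t}1/F_s$ and $\Delta_t=\epsilon'u_t+C_0/\epsilon'$.
3. Deactivate every copy whose total reward is more than $4\Delta_t$ below the largest total among active copies.

---

**The drift detector** (Algorithm 3) trains fresh learners on small random samples of rounds and compares them with a main learner. If they win too often, the main learner has more regret than a fixed optimum would permit, and everything is reset.

---

**Algorithm 3** SWAP.R

An *epoch* consists of blocks of lengths $n=1,2,4,\dots$. An alarm ends the current block and epoch, and a new epoch begins. In a block of length $n$:

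1. Start a *main* learner SELECT$(\min\{1,\sqrt{C/n}\})$.
2. A *test* is a pair $(I,x)$, where $I$ is a dyadic subinterval of the block and $x$ is a power of two with $8L\sqrt{C|I|}\le x\le|I|$. Its *type* is $(|I|,x)$. When $I$ begins, launch the test independently with probability $\pi_x=\min\{1,x/\sqrt{Cn}\}$. A launched test has its own learner SELECT$(x/(8|I|))$, a rate $\nu=32C|I|/x^2$, and a score $Z=0$.
3. In each round, toss a fair coin. On heads, give the round to the main learner. On tails, give it to at most one running test, each test having probability $2\nu$. If no test is drawn, play a slate drawn as the main learner would draw it, and discard the reward.
4. A running test adds $Y_t/\nu$ to its score in its own rounds and subtracts $2Y_t$ in main rounds. It aborts if $Z<-x$. It *succeeds* if it reaches the end of $I$ with $Z\ge2x$.
5. Raise an alarm when $3\Lambda$ tests of one type have succeeded.

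---

Step 3 is well defined, because at most $L^2$ tests run at once and each has $\nu\le1/(2L^2)$. A round takes a number of arithmetic operations polynomial in $K$, $F$ and $T$.

### A. Analysis

We first prove the exchange inequality for the MNL model. We then analyze the three algorithms in order.

We use one concentration inequality repeatedly. Let $\xi_t$ be adapted with $|\xi_t|\le1/\alpha$, and let $\mathbf E_t$ denote expectation given the past of round $t$. With probability at least $1-e^{-\Lambda}$, for all $\tau$,

$$\sum_{t\le\tau}(\xi_t-\mathbf E_t\xi_t)\le\alpha\sum_{t\le\tau}\mathbf E_t\xi_t^2+\frac\Lambda\alpha.\tag{4}$$

This follows from $e^y\le1+y+y^2$ for $|y|\le1$ and Ville's maximal inequality for nonnegative supermartingales. It also applies to $-\xi_t$.

Lemma 1 shows that (3) holds as soon as each wrong item is lighter than the no-choice option together with the right items already displayed.

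*Lemma 1:* Fix a round of model (1), an optimal slate $S^*$ and a slate $S\ne S^*$. Let

$$v_0=1+\sum_{i\in S\cap S^*}v_i,\qquad b=\max_{j\in S\setminus S^*}v_j .$$

If $b<v_0$, then (3) holds with $\kappa=1-b/v_0$.

*Proof 1:* Set $w_i=v_i(r_i-\lambda)$ and $W(S)=1+\sum_{i\in S}v_i$. For every slate,

$$\lambda-R(S)=\frac{\lambda-\sum_{i\in S}w_i}{W(S)}.\tag{5}$$

Hence $S^*$ maximizes $\sum_{i\in S}w_i$, and the maximum is $\lambda$. In particular,

$$w_i\ge w_j\qquad\text{for all } i\in S^*,\ j\notin S^*.\tag{6}$$

Let $k=|S\setminus S^*|$ and $W=W(S)$. Take a perfect matching $(i_p,j_p)_{p\le k}$ between $S^*\setminus S$ and $S\setminus S^*$, and define

$$\delta_p=w_{i_p}-w_{j_p}\ge0,\qquad D=\sum_p\delta_p,\qquad d_p=v_{j_p}-v_{i_p},\qquad e_p=\frac{d_p}{W-d_p}.$$

By (5), the regret of $S$ is $D/W$, and the $p$-th swap gains

$$\frac DW-\frac{D-\delta_p}{W-d_p}=\frac{\delta_p(1+e_p)-De_p}{W}.$$

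The total gain of the matching is therefore

$$\frac1W\sum_p\delta_p\Big(1-\sum_{p'\ne p}e_{p'}\Big).\tag{7}$$

Fix $p$ and let $U=\sum_{p'\ne p}v_{j_{p'}}\le(k-1)b$. Since $W\ge v_0+U$ and $d_{p'}\le v_{j_{p'}}\le b$, we have $e_{p'}\le v_{j_{p'}}/(v_0+U-b)$. Thus

$$1-\sum_{p'\ne p}e_{p'}\ \ge\ \frac{v_0-b}{v_0-b+U}\ \ge\ \frac{v_0-b}{kv_0}.$$

So each perfect matching gains at least $(1-b/v_0)D/(kW)$. The $k^2$ pairs in (3) split into $k$ perfect matchings, and summing over them gives the claim. □

Lemmas 2 and 3 bound the regret within one segment. In both, the rounds are numbered by the learner's own clock. They may be handed to the learner adaptively, provided this happens before it randomizes.

*Lemma 2:* Suppose Assumption 1 holds and $\epsilon\in(0,1]$. Suppose SWAP$(A,E,\epsilon)$ receives only rounds of one fixed segment, and $(A,E)$ is the frame of that segment. With probability at least $1-(m+2)e^{-\Lambda}$, for all $\tau\le T$,

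$$\sum_{t\le\tau}(\lambda_t-Y_t)\le\epsilon\tau+C_0/\epsilon .$$

*Proof 2:* We first identify the algorithm with exponential weights. For $i\in E$ and $P\subseteq E$, consider the expert $(i,P)$. At a step $(S,j)$, it recommends action $i$ if $i\notin S$ and $j\notin P\cup A$, and action $0$ otherwise. Give it initial weight $K^{-|P|}$, and multiply this weight by $e^{-\eta\hat c_t(a)}$ whenever it recommends $a$ in a played step.

Up to a common factor, its weight is then $K^{-|P|}\prod_{l\in E\setminus P}z_{il}$. Summing over $P$ shows that $p$ is the law of the recommendation of an expert drawn proportionally to these weights.

The total initial weight is at most $eK$. For $i\in S^*$, the expert $(i,S^*)$ has initial weight $K^{-m}$, and $\ln(eK^{m+1})\le m\Lambda$. Let $a^i_t$ be its recommendation. The usual bound for exponential weights with nonnegative losses gives

$$\sum_{t\le\tau}\sum_ap(a)\hat c_t(a)\le\sum_{t\le\tau}\hat c_t(a_t^i)+\frac{m\Lambda}\eta+\frac\eta2\sum_{t\le\tau}\sum_ap(a)\hat c_t(a)^2 .$$

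Put $H_t=\sum_a\hat c_t(a)$. Then $\sum_ap(a)\hat c_t(a)=1-Y_t-\eta H_t$ and $\sum_ap(a)\hat c_t(a)^2\le H_t$. Consequently,

$$\sum_{t\le\tau}(1-Y_t)\le\sum_{t\le\tau}\hat c_t(a_t^i)+\frac{m\Lambda}\eta+2\eta\sum_{t\le\tau}H_t.\tag{8}$$

The inequality $y/(1+y)\le\ln(1+y)$ gives

$$e^{\eta\hat c_t(a_t)}\le1+\eta(1-Y_t)/p(a_t).$$

Given the past and $(S,j)$, the mean of $e^{\eta\hat c_t(a)}$ is thus at most $1+\eta(1-R_t(S^{(a)}))$. There are at most $K$ actions, so the mean of $e^{\eta H_t}$ is at most $1+\eta K$. By Ville's inequality, outside an event of probability $(m+1)e^{-\Lambda}$, for all $\tau$ and all $i\in S^*$,

$$\sum_{t\le\tau}\hat c_t(a^i_t)\le\sum_{t\le\tau}\big(1-R_t(S^{(a_t^i)})\big)+\frac\Lambda\eta,\qquad \sum_{t\le\tau}H_t\le K\tau+\frac\Lambda\eta .$$

Define $\xi_t=\frac1m\sum_{i\in S^*}R_t(S^{(a_t^i)})-Y_t$. Substituting in (8) and averaging over $i\in S^*$ yields

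$$\sum_{t\le\tau}\xi_t\le2\eta K\tau+4m\Lambda/\eta.\tag{9}$$

The law of $S$ is the average of the laws of the chain after $0,\dots,T-1$ steps. The law of $S_t$ is the same average over $1,\dots,T$ steps. Hence $|\mathbf E_tR_t(S)-\mathbf E_tR_t(S_t)|\le1/T$.

Since $j$ is uniform in $S$, the mean of $\frac1m\sum_{i\in S^*}R_t(S^{(a_t^i)})-R_t(S)$ given $S$ equals $m^{-2}$ times the left side of (3). Therefore

$$\mathbf E_t\xi_t\ge\frac{\kappa}{m^2}\mathbf E_t(\lambda_t-Y_t)-\frac2T .$$

Apply (4) with $\alpha=\eta/2$ to $\kappa m^{-2}(\lambda_t-Y_t)-\xi_t\in[-2,2]$, and add (9). This gives

$$\sum_{t\le\tau}(\lambda_t-Y_t)\le\frac{m^2}\kappa\Big(4\eta K\tau+\frac{8m\Lambda}\eta\Big)=\epsilon\tau+\frac{C_0}\epsilon .\qquad\square$$

Lemma 3 shows that not knowing the frame multiplies $C_0$ by $O(F)$.

*Lemma 3:* Suppose Assumption 1 holds, $\epsilon\in(0,1]$, and SELECT$(\epsilon)$ receives only rounds of one fixed segment. With probability at least $1-(m+F+4)e^{-\Lambda}$, for all $\tau\le T$,

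$$\sum_{t\le\tau}(\lambda_t-Y_t)\le\epsilon\tau+C/\epsilon .$$

*Proof 3:* Let $G_f(t)$ be the total reward of copy $f$ after round $t$, and let $\bar\lambda_t=\sum_{s\le t}\lambda_s/F_s$. No slate has mean above $\lambda_s$. So (4) with $\alpha=\epsilon'$ gives $G_f(t)\le\bar\lambda_t+\Delta_t$ for each copy while it is active.

Let $f^*$ be the frame of the segment. While $f^*$ is active, (4) with $\alpha=1$ shows that it has received at most $2u_t+\Lambda$ rounds. With $\alpha=\epsilon'$, it shows that the sum of $\lambda_s$ over these rounds is at least $\bar\lambda_t-\epsilon'u_t-\Lambda/\epsilon'$. Lemma 2 and $C_0\ge\Lambda$ then give

$$G_{f^*}(t)\ge\bar\lambda_t-3\Delta_t .$$

Hence $f^*$ is never deactivated.

Let $t_f\le\tau$ be the last round at whose start $f$ is active. The copy survived round $t_f-1$, so $G_f(t_f)\ge\bar\lambda_{t_f}-7\Delta_{t_f}-1$. Now sum over $f$, using $\sum_f\bar\lambda_{t_f}=\sum_{t\le\tau}\lambda_t$ and $\sum_fu_{t_f}=\tau$. The regret is at most $7\epsilon'\tau+8FC_0/\epsilon'=\epsilon\tau+C/\epsilon$. □

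We turn to the detector. Fix a block and condition on the history before it. Let $\psi_t\ge0$ be the expected regret at round $t$ of a slate drawn by the main learner from its current state, and write $X(I)=\sum_{t\in I}\psi_t$. An interval is *clean* if it lies within one segment. The *elapsed part* of the block consists of its rounds that are actually played.

Lemma 4 shows that the detector raises no false alarm, and that it cannot overlook many intervals of large regret.

*Lemma 4:* Under Assumption 1, with probability $1-O((m+F)T^2e^{-\Lambda})$, both of the following hold.

(a) If the block ends with an alarm, its elapsed part is not clean.

(b) For each type $(\ell,x)$, the elapsed part contains at most $11\Lambda/\pi_x$ clean dyadic intervals $I$ of length $\ell$ with $X(I)\ge3x$.

*Proof 4:* We may assume that the block has tests, which implies $n\ge C\ge\Lambda$. For the analysis, let the block run for all $n$ rounds, ignoring alarms and repeating round $T$ if necessary. The trajectory of the main learner is then independent of the launch decisions. The block has at most $2T^2$ tests, and we take a union bound over all the events below.

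*Accuracy of a test.* Consider a launched test $(I,x)$. The increments of $Z$ are bounded by $1/\nu$. Their conditional second moments are at most $2/\nu$, and their conditional means are at most $\psi_t$. Apply (4) with $\alpha=4\Lambda/x\le\nu$. The deviation is at most $x/2$, so the final score is at most $X(I)+x/2$. A success therefore implies $X(I)\ge x$.

Suppose now that $I$ is clean. Let $Z'$ be the score computed with $\lambda_t$ in place of $Y_t$ in the test's own rounds. Its increments have conditional mean exactly $\psi_t$. So after each prefix $J$ of $I$, while the test runs, (4) gives $Z'\ge X(J)-x/2$.

Since $\nu|I|\ge32C$, (4) with $\alpha=1/2$ shows that the test receives at most $2\nu|I|$ rounds. By Lemma 3,

$$Z'-Z\le\frac1\nu\Big(\frac{x}{8|I|}\,2\nu|I|+\frac{8C|I|}x\Big)=\frac x2 .$$

Thus $Z\ge X(J)-x\ge-x$, and the test never aborts. It succeeds whenever $X(I)\ge3x$.

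*Proof of (a).* Let $J$ be the longest clean prefix of the block. By Lemma 3, the sum of $\lambda_t-Y_t$ over the main rounds in $J$ is at most $2\sqrt{Cn}$. Applying (4) with $\alpha=\sqrt{\Lambda/n}$ gives $X(J)\le8\sqrt{Cn}$.

Because $\psi_t\ge0$, at most $8\sqrt{Cn}/x$ tests of a given type $(\ell,x)$ lie in $J$ and have $X(I)\ge x$. Given the main trajectory, the expected number of them that are launched is at most 8. By (4) with $\alpha=1$, at most $16+\Lambda<3\Lambda$ are launched. No other test inside $J$ succeeds, so no alarm occurs during $J$.

*Proof of (b).* Condition on the main trajectory, and list in time order the clean intervals of length $\ell$ with $X(I)\ge3x$. Suppose there are at least $\lceil10\Lambda/\pi_x\rceil$. By (4) with $\alpha=1/2$, at least $3\Lambda$ of the first $\lceil10\Lambda/\pi_x\rceil$ are launched. These tests all succeed, so an alarm occurs by the end of the last of them. □

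Theorem 1 bounds the cumulative regret.

*Theorem 1:* Let the mean rewards $R_t(S)\in[0,1]$ be fixed in advance and satisfy Assumption 1. Without knowing the segments or their number, SWAP.R achieves

$$\mathrm{Reg}=O\Big(\frac{m^{5/2}\sqrt{FK}}{\kappa}\,\log^{9/2}(FKT)\sum_{s=1}^N\sqrt{T_s}\Big),\tag{10}$$

and $\sum_s\sqrt{T_s}\le\sqrt{NT}$.

*Proof 5:* *Cost of the tests.* The conditional expected regret of round $t$ equals

$$\psi_t-\sum_{\text{running tests}}\nu\,\mathbf E_t[\text{increment of }Z].$$

A score is never below $-x-2$. By optional stopping, a launched test therefore adds at most $\nu(x+2)\le96C|I|/x$ to the expected regret. Multiply by $\pi_x$ and sum over the intervals and the at most $L^2$ types. We obtain

$$\mathrm{Reg}\le\mathbf E\sum_{\text{blocks}}\Big(X(\text{elapsed part})+96L^2\sqrt{Cn}\Big).\tag{11}$$

There are at most $T$ blocks, so Lemma 4 holds for all of them outside an event of probability $O(T^{-3})$. That event contributes $O(L^2\sqrt C)$ to (11). From now on, assume that Lemma 4 holds for every block.

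*Regret of one block.* Cut the elapsed part at the segment boundaries. Partition each resulting interval into dyadic *pieces*, with at most two pieces of each length. Let $x^*$ be the smallest power of two that is at least $8L\sqrt{Cn}$. There are three kinds of pieces $P$.

1. Suppose $X(P)<48L\sqrt{C|P|}$. Within a clean interval of length $h$, such pieces contribute $O(L\sqrt{Ch})$ in total.
2. Suppose $48L\sqrt{C|P|}\le X(P)<3x^*$. Choose the power of two $x$ with $3x\le X(P)<6x$. Then $(P,x)$ is a test, and $x/\pi_x=\max\{x,\sqrt{Cn}\}\le x^*$. By Lemma 4(b), the pieces of one type contribute at most $66\Lambda x^*$. All types together contribute at most $66\Lambda L^2x^*$.
3. Suppose $X(P)\ge3x^*$. Call a clean dyadic interval $I$ of the elapsed part *heavy* if $X(I)\ge3x^*$. For such an interval, $(I,x^*)$ is a test and $\pi_{x^*}=1$. By Lemma 4(b), there are at most $11\Lambda L$ heavy intervals. A single round is not heavy, so every heavy piece is a disjoint union of non-heavy halves of heavy intervals. Heavy pieces therefore contribute at most $66\Lambda Lx^*$.

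The last two kinds total $O(\Lambda L^3\sqrt{Cn})$.

*Summation.* By Lemma 4(a), an epoch that ends with an alarm is not contained in a segment. Hence each segment meets at most two epochs and at most $2L$ blocks. By Cauchy–Schwarz, pieces of the first kind contribute $O(L^{3/2}\sqrt C\sum_s\sqrt{T_s})$ over the whole game.

In an epoch of $h$ rounds, all block lengths satisfy $n\le h$, so their square roots sum to at most $4\sqrt h$. By subadditivity of the square root, the sum of $\sqrt h$ over the epochs is at most $2\sum_s\sqrt{T_s}$. Thus (11) is $O(\Lambda L^3\sqrt C\sum_s\sqrt{T_s})$, which is (10). □

Corollary 1 covers the case, typical of ad-serving, in which each single item is less likely to be chosen than nothing at all.

*Corollary 1:* In model (1), suppose $v_{t,i}\le B$ for a known $B<1$. The weights and revenues are otherwise arbitrary. With exactly $m$ or at most $m$ items displayed, SWAP.R achieves

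$$\mathrm{Reg}=\tilde O\Big(\frac{m^{5/2}}{1-B}\sqrt{KNT}\Big).\tag{12}$$

*Proof 6:* Use the single frame with $A=\emptyset$ and $E$ the set of all items, including any blanks. In Lemma 1 we have $v_0\ge1$ and $b\le B$. Hence Assumption 1 holds with $\kappa=1-B$. □

Corollary 2 removes the restriction on the weights. The idea is that the cheapest items of an optimal assortment outweigh every more expensive item outside it. Keeping two of them on display acts like a heavier no-choice option.

*Corollary 2:* In model (1), suppose that at most $m$ items are displayed and that $r_{t,1}\le\dots\le r_{t,K}$ for all $t$. This includes fixed known revenues. Suppose that each of the $N$ segments has an assortment that is an inclusion-minimal optimum in each of its rounds, as a unique optimum always is. For arbitrary nonnegative weights, SWAP.R achieves in polynomial time

$$\mathrm{Reg}=\tilde O\big(m^{5/2}K^{3/2}\sqrt{NT}\big).\tag{13}$$

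If the weights are at most a known $B$, of any size, it can also achieve $\tilde O((1+B)m^{5/2}K\sqrt{NT})$.

*Proof 7:* Add the blank items and fix $q\in\{1,2\}$. Make one frame for each set $A$ of real items with $|A|\le\min\{q,m\}$. The set $E$ contains $A$ and the blanks. If $|A|=q$, it also contains every real item of index greater than $\max A$. There are $F\le(K+1)^q$ frames.

Consider a segment and its minimal optimal assortment $S^\circ$, and pad $S^\circ$ with blanks to form $S^*$.

If $|S^\circ|<q$, take $A=S^\circ$. All slates of this frame are optimal, so both sides of (3) vanish.

Otherwise, let $A$ consist of the $q$ smallest indices in $S^\circ$. This frame contains $S^*$. Fix a round and $a\in A$. If $w_a\le0$, then by (5) removing $a$ from $S^\circ$ would preserve optimality, contradicting minimality. Hence $w_a>0$ and $r_a>\lambda$. For each real item $j\in E\setminus S^*$, the order of the revenues and (6) give

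$$v_j(r_a-\lambda)\le v_j(r_j-\lambda)=w_j\le w_a=v_a(r_a-\lambda).$$

So $v_j\le v_a$, and the same holds for blanks.

Every slate of the frame contains $A$, so Lemma 1 applies with $v_0\ge1+qb$. For $q=2$ this gives $\kappa=1/2$. For $q=1$ it gives $\kappa=1/(1+B)$. Theorem 1 then yields both bounds. □

### B. Discussion

The bounds (12) and (13) contain neither $M$ nor the variation of the parameters. In return they pay a polynomial factor in $m$, and (13) also pays an extra factor $K$. When $M$ is close to $N$ and choices are observed, the bound of [11] remains better.

The results do not contradict the adversarial lower bound of [12]. Identity (7) is useful only because every $\delta_p$ is nonnegative. This requires $S^*$ to be optimal in each round, whereas the comparator of [12] is only best on average.

Theorem 1 also applies beyond the MNL model. Let $R_t(S)=\phi_t(\sum_{i\in S}x_{t,i})\in[0,1]$, where the unknown link $\phi_t$ is concave, strictly increasing, and may change at every round. An optimal slate holds the $m$ largest values $x_{t,i}$, so all the gains in (3) are nonnegative. By concavity, the gains of one perfect matching already sum to at least the regret. Thus $F=\kappa=1$, and the regret is $\tilde O(m^{5/2}\sqrt{KNT})$.

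## V. Lower Bounds

We construct two problems. The first shows that (12) has the right dependence on $K$, $N$ and $T$. The second shows that the bound 1 on the weights in Corollary 1 cannot be raised.

*Theorem 2:* Let $K\ge2m$ and $N\le T$. Suppose that exactly $m$ items are displayed, that rewards are binary, and that the adversary may use any revenues in $[0,1]$ and any weights in $[0,B]$. There is a universal $c>0$ such that the following hold for every algorithm.

(a) If $0<B\le1$, some sequence with at most $N$ segments has

$$\mathrm{Reg}\ge c\min\Big\{BT,\ \sqrt{BKNT/m}\Big\}.$$

(b) If $B>1$ and $\beta=\min\{B-1,1\}$, some sequence with one segment has

$$\mathrm{Reg}\ge c\min\Big\{\frac{\beta T}{\sqrt{m^3K}},\ \sqrt{\beta\tbinom KmT}\Big\}.$$

*Proof 8:* Both parts use the following testing argument. Draw $S^*$ uniformly from a family of slates. Suppose that $S^*$ is optimal in every round, and that given $S^*$ the rewards are independent Bernoulli variables of mean $\mu+\epsilon f(S,S^*)$. Here $0\le f\le1$, $f(S^*,S^*)=1$ and $\mu+\epsilon\le1/2$. Suppose also that, for every $S$, the average of $f$ over $S^*$ is at most $0.7$ and the average of $f^2$ is at most $\gamma$. We claim that

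$$\epsilon^2\le\frac{\mu}{50\gamma T}\quad\Longrightarrow\quad\text{the average regret is at least }\epsilon T/10.\tag{14}$$

To see this, compare with the process in which all means equal $\mu$. For $\mu\le\mu'\le1/2$ we have $\mathrm{kl}(\mu,\mu')\le2(\mu'-\mu)^2/\mu$. By the chain rule, the relative entropy of this process with respect to the true one, averaged over $S^*$, is at most $2\epsilon^2\gamma T/\mu\le1/25$. By the inequalities of Pinsker and Jensen, the average total variation distance is below $0.15$. The mean of $\frac1T\sum_tf(S_t,S^*)$ is therefore at most $0.85$, which proves (14).

**Problem 1.** Take $g=\lfloor K/m\rfloor\ge2$ disjoint slates as the family. Give every item weight $B/m$, and let $\mu=B/(2+2B)$. For $\epsilon\le\mu$, give the items of $S^*$ revenue $\frac12+\frac{\epsilon}{2\mu}$ and all other items revenue $\frac12$. Then

$$R(S)=\mu+\epsilon|S\cap S^*|/m,$$

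and the averages of $f$ and $f^2$ are both at most $1/g$.

Draw $S^*$ independently in each of $N$ segments of length $T'=\lfloor T/N\rfloor$, extending the last segment to the horizon. Take $\epsilon=\min\{\mu,\sqrt{\mu g/(50T')}\}$. Applying (14) in each segment, conditionally on the past, proves (a).

**Problem 2.** Take all slates as the family, and set

$$u=\frac{\beta}{m+1},\qquad W^*=1+mu,\qquad\lambda=\frac{mu}{W^*}\in\Big[\frac\beta4,\frac12\Big],\qquad\theta=\frac\lambda m,\qquad q=\frac1{2\sqrt{mK}} .$$

Note that $\theta=u(1-\lambda)$. In each round, each item outside $S^*$ is independently *light* with probability $q$, and *heavy* otherwise. For a parameter $\sigma\in(0,1]$, the items are as follows.

| Item | Weight $v$ | Revenue $r$ | $v(r-\lambda)$ |
|---|---|---|---|
| in $S^*$ | $u$ | $1$ | $\theta$ |
| heavy | $u+W^*=1+\beta$ | $\lambda+\theta/(1+\beta)$ | $\theta$ |
| light | $u$ | $1-\sigma(1-\lambda)$ | $(1-\sigma)\theta$ |

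All weights are at most $B$, and all revenues lie in $[0,1]$.

Identity (5) holds for any number $\lambda$. Consider a slate with $d$ items outside $S^*$, of which $h$ are heavy. It has $W(S)=W^*(1+h)$, so

$$\lambda-R_t(S)=\frac{\sigma\theta}{W^*}\cdot\frac{d-h}{1+h}\ \ge0 .$$

Hence $S^*$ is optimal in every round, with value $\lambda$. Using $\binom dh\frac{d-h}{1+h}=\binom d{h+1}$, we get

$$\mathbf E\,\frac{d-h}{1+h}=\sum_{h=0}^{d-1}\binom d{h+1}(1-q)^hq^{d-h}=\frac q{1-q}\,(1-q^d).$$

Averaged over the types of the items, the mean reward is thus

$$\lambda-\epsilon+\epsilon q^d,\qquad\text{where }\ \epsilon=\frac{\sigma\theta q}{W^*(1-q)} .$$

This function is almost constant away from $S^*$. Since $W^*\le2$, the choice of $\sigma$ gives any $\epsilon\in(0,\lambda q/(2m)]$.

We apply (14) with $f=q^d$ and $\mu=\lambda-\epsilon\ge\lambda/2$. The average of $f$ is at most $(1+q)/2<0.7$. Moreover,

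$$\sum_{S^*}f(S,S^*)^2=\sum_d\binom md\binom{K-m}dq^{2d}\le e^{mKq^2}\le2,$$

so we may take $\gamma=2/\binom Km$. The choice

$$\epsilon=\min\Big\{\frac{\lambda q}{2m},\ \sqrt{\frac{\lambda\binom Km}{200T}}\Big\}$$

satisfies the condition of (14). The bound in (b) then holds on average over the random sequence, and hence for some fixed sequence. □

For $K=2m$ and $T=\binom{2m}m$, part (b) gives regret $\Omega(\beta T/m^2)$ at a horizon exponential in $m$. For any fixed $B>1$, this excludes every bound of the form $\mathrm{poly}(K,m)\,T^a$ with $a<1$. The ties in Problem 2 are inessential. Lowering the revenue of the heavy items by an arbitrarily small amount makes $S^*$ the unique optimum, and the bound survives by continuity.

## VI. Conclusion

For assortments, it is possible to pay only for the changes of the best decision, although the adversarial problem is exponentially hard. SWAP.R does so in polynomial time when the weights are bounded below the no-choice weight. It does so for all weights when the revenues keep a known order and shorter assortments are allowed. With drifting revenues, exactly $m$ items and binary rewards, any weight bound above 1 makes the problem exponential again.

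We have not determined the optimal power of $m$, or the optimal power of $K$ in Corollary 2. With freely drifting revenues, two cases also remain open: the boundary $B=1$, and $B>1$ when the player sees the chosen item or may display fewer than $m$ items.
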